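# A Short Proof That a Homomorphism and a Simplex ISL Function Can Be Learned From Their Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, elementary proof of the learnability theorem of Hua and Jardine (2021): a left-simplex input strictly 2-local function and a homomorphism that surface-witnesses it are semi-strongly identifiable from their composition $h$ in polynomial time and data. The local function can be read off the pairs of letters $x,y$ with $h(xy)\neq h(x)h(y)$. A homomorphism is then found by taking preimages letter by letter, and the whole procedure runs in linear time. We also show that the algorithm named in the original theorem fails on a member of the class, and we repair it.

**Keywords:** input strictly local functions, function composition, semi-strong identification

## 1. Introduction

A learner of phonology hears the joint effect of two maps. A homomorphism $f$ sends morphemes to underlying forms, and a function $g$ sends these to pronunciations. Hua and Jardine (2021) ask when the two can be separated using only examples of $h=g\circ f$. Their main result (Theorem 22) concerns the case in which $g$ rewrites one symbol in one left context and $f$ displays every symbol transparently at both edges of a morpheme. It states that polynomial time and data suffice to find $g$ exactly, together with a homomorphism $f'$ such that $g\circ f'=h$.

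Their proof first learns a transducer for $h$ with the state-merging algorithm OSTIA (Oncina et al., 1993). It then matches the tail functions of $h$ with those of $g$, tells them apart by counting output suffixes, and decomposes the transducer. We know of no other proof. Wang and Jardine (2026) study a different decomposition problem, in which both factors are simplex.

Our proof needs none of these stages. It rests on the fact that a rule with a one-symbol context preserves concatenation except when it applies across the boundary. The pairs of letters on which $h$ fails to be a homomorphism therefore display the rule. The same fact shows which strings can be substituted for $f(\rho)$ without changing $h$.

The class, the learning criterion and the characteristic sample are those of Hua and Jardine. The algorithm has to change: their theorem names a particular learner, the SI$_2$DLA, and that clause is false for the learner as printed (§5.1). We prove the theorem with a simpler learner, and separately with a corrected SI$_2$DLA.

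Several ingredients come from earlier work. Hua and Jardine obtain the output of the rule by comparing two realizations of one morpheme (their Algorithm 2). They also note that the context can be obscured only when it equals the target (their Lemma 8), and they use a substitution criterion similar to our Lemma 4 (in the proof of their Lemma 21). Jardine et al. (2014) showed that state merging can be avoided when the shape of the transducer is known. Computing preimages by graph search is standard (see Sakarovitch, 2009).

Section 2 fixes notation, and Section 3 states the problem and proves two facts about simplex functions. Section 4 contains the learner and the proof of the theorem. Section 5 discusses the original algorithm, whose repair is in the Appendix.

## 2. Preliminaries

### 2.1. Strings

The finite alphabets $P$ and $\Sigma$ are known to the learner, and $|\Sigma|\ge 3$. We call elements of $P$ *letters* and elements of $\Sigma$ *symbols*. The empty string is $\lambda$, and $P^{\le 2}$ is the set of strings of at most two letters. We write $\mathtt{first}(u)$ and $\mathtt{last}(u)$ for the first and last symbols of $u$, both being $\lambda$ when $u=\lambda$. If $t=uv$, then $u^{-1}t=v$.

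### 2.2. Functions and transducers

A *homomorphism* $f:P^*\to\Sigma^*$ satisfies $f(uv)=f(u)f(v)$. It may erase letters. Its one-state transducer is denoted $T_f$.

A *subsequential finite-state transducer* (SFST) is a deterministic automaton with an output string on each transition and a final output at each state. Its size is the number of transitions plus the total length of the outputs. The *canonical* SFST of a function is the one with fewest states among those that are *onward*, that is, that emit output as early as possible. An SFST for a total function is onward whenever all its final outputs are empty.

## 3. Learning paradigm

Let $\mathbb R$ be a class of pairs $\langle T_f,T_g\rangle$, and let $\mathbb H$ be the class of their compositions $g\circ f$. A *sample* of $h\in\mathbb H$ is a finite set $D$ of pairs $(z,h(z))$. Its size $|D|$ is the total length of its strings. The learning criterion is that of Hua and Jardine (Definitions 4 and 5).

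**Definition 1 (Semi-strong identification)** *A sample $C$ of $h=g\circ f$ is a* semi-strong characteristic sample *of $\langle T_f,T_g\rangle$ for a learner if, on every sample $D\supseteq C$ of $h$, the learner returns some $\langle T_{f'},T_{g'}\rangle\in\mathbb R$ such that $g'\circ f'=h$ and either $T_{f'}=T_f$ or $T_{g'}=T_g$. The learner* semi-strongly identifies $\mathbb H$ in polynomial time and data *if it runs in time polynomial in $|D|$ and every pair in $\mathbb R$ has such a sample of size polynomial in the size of the pair.*

### 3.1. Simplex input strictly local functions

#### 3.1.1. Definition

Hua and Jardine's left-simplex input strictly 2-local (ISL$_2$) functions change one symbol after a single 1-suffix and copy everything else (their Definition 6, with the conventions following it and in their Appendix A.2). We write this out explicitly.

**Definition 2 (Left-simplex ISL$_2$ function)** *Fix an* environment *$e\in\Sigma\cup\{\lambda\}$, a* target *$\tau\in\Sigma$ and an* output *$w\in\Sigma^*$ with $w\neq\tau$. The function $g$ with rule $(e,\tau,w)$ is given by $g(\lambda)=\lambda$ and*

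$$
g(u\sigma)=\begin{cases} g(u)\,w & \text{if } \mathtt{last}(u)=e \text{ and } \sigma=\tau,\\ g(u)\,\sigma&\text{otherwise.}\end{cases}
$$

This includes word-initial rules ($e=\lambda$), deletion ($w=\lambda$) and the case $e=\tau$. Appendix A.2 treats the marginal possibility that a word-initial rule also changes the empty string.

The SFST $T_g$ is in state $q_{\rm env}$ when the input read so far has $\mathtt{last}$ equal to $e$, and in state $q_{\rm def}$ otherwise. Its final outputs are empty, and its two states are reachable and differ on $\tau$, so it is canonical. Finding $T_g$ thus amounts to finding $(e,\tau,w)$.

#### 3.1.2. Properties

In this subsection $e\in\Sigma$.

**Lemma 3** *Let $u,v\in\Sigma^*$.*

*(a) $\mathtt{first}(g(u))=\mathtt{first}(u)$. If $\mathtt{last}(u)\ne\tau$, then also $\mathtt{last}(g(u))=\mathtt{last}(u)$.*

*(b) If $u$ ends in $e$ and $v$ begins with $\tau$, then for some string $s$,*
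$$g(v)=\tau s\quad\text{and}\quad g(uv)=g(u)\,w\,s\neq g(u)g(v).$$
*Otherwise $g(uv)=g(u)g(v)$.*

**Proof** The first symbol of a string is copied, as is every symbol other than $\tau$. This gives (a). Putting $u$ before $v$ changes the predecessor of the first symbol of $v$ and of no other symbol. Since $w\neq\tau$, this gives (b). ■

Write $u\sim u'$ if $g(u)=g(u')$ and either both or neither of $u,u'$ end in $e$.

**Lemma 4** *If $u\sim u'$ and $v\sim v'$, then $uv\sim u'v'$.*

**Proof** By Lemma 3(a), $\mathtt{first}(v)=\mathtt{first}(v')$. So the same case of Lemma 3(b) applies to both products, and $g(uv)=g(u'v')$. Also $v$ and $v'$ are both empty or both nonempty, so $uv$ ends in $e$ iff $u'v'$ does. ■

### 3.2. The condition on the homomorphism

A string $u$ is *transparent* if $u$ and $g(u)$ lead to the same state of $T_g$, that is, if
$$\mathtt{last}(u)=e\iff\mathtt{last}(g(u))=e.$$
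Otherwise it is *opaque*. The following is Hua and Jardine's Definition 13, with the sub-function mentioned there taken to be the restriction of $f$ to the witnessing letters.

**Definition 5 (Surface-witnessing)** *A homomorphism $f$* surface-witnesses *$g$ if every $\sigma\in\Sigma$ begins some transparent $f(\rho)$ and ends some transparent $f(\rho')$, where $\rho,\rho'\in P$.*

From now on, $\mathbb R$ consists of all $\langle T_f,T_g\rangle$ such that $g$ is left-simplex ISL$_2$ and $f$ surface-witnesses $g$.

## 4. Algorithm

### 4.1. The learner

The learner consults only the values of $h$ on $P^{\le2}$. If one is missing from the sample, or an instruction cannot be carried out, it returns a fixed member of $\mathbb R$.

Call $(x,y)\in P\times P$ a *clash* if $h(xy)\neq h(x)h(y)$.

**Algorithm 1**

1. Fix a clash $(x,y)$. Let $X$ be the set of first components of all clashes.

2. If $X$ contains every letter $\rho$ with $h(\rho)\ne\lambda$, set $e:=\lambda$ and $f'(\rho):=h(\rho)^{-1}h(\rho\rho)$ for all $\rho$. Read $\tau$ and $w$ from
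$$f'(y)=\tau s,\qquad h(y)=ws.$$
Return $\langle T_{f'},T_g\rangle$, where $g$ has rule $(e,\tau,w)$.

3. Otherwise read $\tau$ and $w$ from
$$h(y)=\tau s,\qquad h(xy)=h(x)\,w\,s.$$
If $h(\rho)$ ends in $\tau$ for some $\rho\in X$, set $e:=\tau$. If not, set $e:=\mathtt{last}(h(x))$. Let $g$ have rule $(e,\tau,w)$.

4. Call $u$ a *candidate* for $\rho$ if $g(u)=h(\rho)$ and $u$ ends in $e$ exactly when $\rho\in X$. For each $\rho$, find a candidate $u_\rho$ that does not end in $\tau$ if possible, and a candidate $v_\rho$ that ends in $\tau$ if possible. For $\pi\in P$, let the homomorphism $f_\pi$ send $\pi$ to $v_\pi$ and every other $\rho$ to $u_\rho$. Return $\langle T_{f_\pi},T_g\rangle$ for the first $f_\pi$ that surface-witnesses $g$.

Any choice of candidates gives the right composition. The trial of each $\pi$ serves only to keep the hypothesis inside $\mathbb R$.

**Example 1** *Let $\Sigma=\{a,b,c\}$, let $g$ have rule $(a,b,a)$, and let*
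$$f(1)=ca,\qquad f(2)=bb,\qquad f(3)=abbc.$$
*Then $h(1)=ca$, $h(2)=bb$ and $h(3)=aabc$. The only clash is $(1,2)$, with $h(12)=ca\cdot a\cdot b$. Step 3 finds $\tau=b$, $w=a$ and $e=a$. The only candidates for $1,2,3$ are $ca$, $bb$ and $abbc$, so Step 4 recovers $f$.*

### 4.2. Sufficient sample and complexity

**Definition 6 (Sufficient sample)** *A sample of $h$ is* sufficient *if it contains $C_h=\{(z,h(z)) : z\in P^{\le2}\}$.*

**Lemma 7** *If $\langle T_f,T_g\rangle$ has size $k$, then $|C_h|=\mathcal O(k^4)$.*

**Proof** Each of $|P|$, $|w|$ and $|f(\rho)|$ is at most $k$. So $C_h$ has $\mathcal O(k^2)$ pairs, each of length $\mathcal O(k^2)$. ■

**Lemma 8** *Algorithm 1 runs in time $\mathcal O(|D|+|P|+|\Sigma|)$, with unit cost for operations on symbols and indices.*

**Proof** Testing sufficiency and carrying out Steps 1–3 take linear time, provided lengths are compared first when testing for a clash.

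For Step 4, write $h(\rho)=t_1\cdots t_n$ and put $t_0=\lambda$. Form a graph on the pairs $(i,\sigma)$ with $0\le i\le n$ and $\sigma\in\{t_i,\tau\}$. Draw an edge labelled $\sigma'\in\Sigma$ from $(i,\sigma)$ to $(j,\sigma')$ if $g$ emits $t_{i+1}\cdots t_j$ on reading $\sigma'$ after $\sigma$. By Lemma 3(a), applied to prefixes, the paths from $(0,\lambda)$ to $(n,\sigma)$ spell exactly the preimages $u$ of $h(\rho)$ with $\mathtt{last}(u)=\sigma$, and every preimage arises in this way. Whether such a preimage is a candidate depends only on $\sigma$. Hence one breadth-first search finds $u_\rho$ and $v_\rho$.

The graph has at most $2n+2$ vertices, each with at most two outgoing edges. Building it requires the occurrences of $w$ in $h(\rho)$. There are none if $|w|>n$, and otherwise they can be listed in time $\mathcal O(n+1)$ (Knuth et al., 1977).

Finally, record the first symbol, last symbol and transparency of each chosen candidate. Each $f_\pi$ can then be tested in time $\mathcal O(|P|)$, and $|P|^2\le|D|$. ■

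### 4.3. Correctness proofs

Fix $\langle T_f,T_g\rangle\in\mathbb R$, where $g$ has rule $(e,\tau,w)$, and a sufficient sample of $h=g\circ f$.

**Lemma 9** *Algorithm 1 finds $(e,\tau,w)$. If $e=\lambda$, it returns $\langle T_f,T_g\rangle$.*

**Proof** Suppose $e=\lambda$. Then $g(uv)=g(u)v$ for $u\neq\lambda$, and $g(v)\ne v$ exactly when $v$ begins with $\tau$. So $(x,y)$ is a clash iff $f(x)\neq\lambda$ and $f(y)$ begins with $\tau$. By Definition 5 a clash exists, and $X=\{\rho: f(\rho)\ne\lambda\}$. Hence Step 2 applies. Since $h(\rho\rho)=h(\rho)f(\rho)$ for every $\rho$, it finds $f'=f$. Since $g(\tau s)=ws$, it finds $\tau$ and $w$.

Suppose $e\in\Sigma$. By Lemma 3(b), $(x,y)$ is a clash iff $f(x)$ ends in $e$ and $f(y)$ begins with $\tau$. By Definition 5 a clash exists, and
$$X=\{\rho : f(\rho)\text{ ends in }e\}.\tag{1}$$
Some $f(\rho)$ ends in a symbol other than $e$. This $\rho$ is outside $X$, and $h(\rho)\neq\lambda$ by Lemma 3(a). Hence Step 3 applies, and it finds $\tau$ and $w$ by Lemma 3(b).

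If $e=\tau$, a transparent $f(\rho)$ ending in $e$ gives a letter $\rho\in X$ with $h(\rho)$ ending in $\tau$. If $e\neq\tau$, then by Lemma 3(a), $h(\rho)$ ends in $e$ for every $\rho\in X$, including $x$. In both cases Step 3 finds $e$. ■

**Lemma 10** *If $e\in\Sigma$, Algorithm 1 returns a pair $\langle T_{f_\pi},T_g\rangle\in\mathbb R$ with $g\circ f_\pi=h$.*

**Proof** By Lemma 9 and (1), the candidates for $\rho$ are exactly the strings $u\sim f(\rho)$. In particular they exist. By Lemma 4 and induction on $|z|$, we have $f_\pi(z)\sim f(z)$ for all $\pi\in P$ and $z\in P^*$. Thus $g\circ f_\pi=h$.

It remains to show that some $f_\pi$ surface-witnesses $g$. A candidate for $\rho$ is transparent iff $f(\rho)$ is, and it has the same first symbol by Lemma 3(a). So only last symbols need checking. Choose $\pi$ such that $f(\pi)$ is transparent and ends in $\tau$. Then $v_\pi$ ends in $\tau$. For $\sigma\neq\tau$, choose $\rho$ such that $f(\rho)$ is transparent and ends in $\sigma$. Then $\rho\neq\pi$, and $u_\rho$ does not end in $\tau$. By Lemma 3(a),
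$$\mathtt{last}(u_\rho)=\mathtt{last}(h(\rho))=\mathtt{last}(f(\rho))=\sigma.\qquad ■$$

**Theorem 11** *Let $\mathbb H$ be the class of functions described by pairs $\langle T_f,T_g\rangle$ in which $g$ is a left-simplex ISL$_2$ function and $f$ is a homomorphism that surface-witnesses $g$. Algorithm 1 semi-strongly identifies $\mathbb H$ in polynomial time and data, and the component it identifies exactly is $T_g$.*

**Proof** By Lemmas 9 and 10, $C_h$ is a semi-strong characteristic sample. Lemmas 7 and 8 give the bounds. ■

## 5. Discussion and conclusion

### 5.1. The original algorithm

This subsection and Appendix A.1 use the following published result, on which Theorem 11 does not depend. OSTIA runs in polynomial time, and every total subsequential function has a sample, polynomial in the size of its canonical SFST, such that OSTIA returns that SFST on every sample containing it (Oncina et al., 1993; see also de la Higuera, 2010).

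The last stage of the SI$_2$DLA (Hua and Jardine's Algorithm 3) takes the output of $\rho$ from the default state as its underlying form, correcting at most the right edge. The proof of their Lemma 21 assumes that $g$ leaves this output unchanged. However, $g$ need not be idempotent.

**Proposition 12** *The pair in Example 1 belongs to $\mathbb R$ but has no semi-strong characteristic sample for the SI$_2$DLA as printed.*

**Proof** The strings $ca$, $bb$, $abbc$ show every symbol at both edges. The opaque strings are those ending in $ab$, and there are none in the entire range of $f$. So the pair is in $\mathbb R$. The canonical SFST of $h$ starts in $q_{\rm def}$ and has the following outputs and next states.

| | $1$ | $2$ | $3$ |
|---|---|---|---|
| $q_{\rm def}$ | $ca,\ q_{\rm env}$ | $bb,\ q_{\rm def}$ | $aabc,\ q_{\rm def}$ |
| $q_{\rm env}$ | $ca,\ q_{\rm env}$ | $ab,\ q_{\rm def}$ | $aabc,\ q_{\rm def}$ |

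Every sample extends to one on which OSTIA returns this machine. The SI$_2$DLA then assigns the suffix sets $\{\lambda,b,c\}$ to $q_{\rm def}$ and $\{a\}$ to $q_{\rm env}$, and finds $g$ correctly. Every output from $q_{\rm def}$ ends in a symbol assigned to its next state, so none is corrected. The returned homomorphism therefore sends $3$ to $aabc$. But $g(aabc)=aaac\neq aabc=h(3)$. ■

Step 4 of Algorithm 1 avoids this failure by taking a preimage of $h(\rho)$.

### 5.2. Future work

Because it does not count suffixes, the proof of Theorem 11 uses only $|\Sigma|\ge2$. Reversing all strings gives the same theorem for right-simplex functions. For longer contexts, one application of the rule may span several morphemes. It would be useful to know which witnessing conditions then allow the rule to be read off the failures of $h$ to preserve concatenation.

## References

Colin de la Higuera. *Grammatical Inference: Learning Automata and Grammars.* Cambridge University Press, 2010.

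Wenyue Hua and Adam Jardine. Learning input strictly local functions from their composition. In *Proceedings of the Fifteenth International Conference on Grammatical Inference*, PMLR 153, pages 47–65, 2021.

Adam Jardine, Jane Chandlee, Rémi Eyraud, and Jeffrey Heinz. Very efficient learning of structured classes of subsequential functions from positive data. In *Proceedings of the 12th International Conference on Grammatical Inference*, PMLR 34, pages 94–108, 2014.

Donald E. Knuth, James H. Morris, and Vaughan R. Pratt. Fast pattern matching in strings. *SIAM Journal on Computing*, 6(2):323–350, 1977.

José Oncina, Pedro García, and Enrique Vidal. Learning subsequential transducers for pattern recognition interpretation tasks. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15(5):448–458, 1993.

Jacques Sakarovitch. *Elements of Automata Theory.* Cambridge University Press, 2009.

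Chenli Wang and Adam Jardine. Learning process interaction through simplex ISL transducers. In *Proceedings of the Society for Computation in Linguistics*, 2026.

## Appendix

### A.1. Repairing the SI$_2$DLA

The SI$_2$DLA builds $T_g$ from OSTIA's two-state machine as follows.

- For each state $q$, it collects the set $\mathtt{OS}(q)$ of values of $\mathtt{last}$ on the outputs of transitions entering $q$, adding $\lambda$ if $q$ is initial. The state with the smaller set is named $q_{\rm env}$.
- It sets $\mathtt{IS}(q_{\rm env})$ to $\mathtt{OS}(q_{\rm env})$ if this is a singleton, and to $\mathtt{OS}(q_{\rm env})\setminus\mathtt{OS}(q_{\rm def})$ otherwise. In $T_g$, symbols in $\mathtt{IS}(q_{\rm env})$ lead to $q_{\rm env}$, and the remaining symbols of $\mathtt{OS}(q_{\rm def})$ lead to $q_{\rm def}$.
- In $T_g$, state $q_{\rm def}$ copies every symbol. To find the output of $\sigma$ from $q_{\rm env}$, the learner picks a letter whose output from $q_{\rm def}$ has the form $\sigma s$, and removes the suffix $s$ from that letter's output from $q_{\rm env}$. The initial state and final outputs are inherited.

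We make three changes.

1. In computing $\mathtt{OS}$, ignore letters whose output from both states is empty.
2. Let every symbol outside $\mathtt{IS}(q_{\rm env})$ lead to $q_{\rm def}$.
3. Replace the last stage. If $q_{\rm env}$ is initial, take the outputs from $q_{\rm def}$ as the homomorphism. Otherwise run Step 4 of Algorithm 1, where $h(\rho)$ is the output of $\rho$ from $q_{\rm def}$ and $X$ is the set of letters leading from $q_{\rm def}$ to $q_{\rm env}$.

**Proposition 13** *With these changes, the SI$_2$DLA semi-strongly identifies $\mathbb H$ in polynomial time and data.*

**Proof** Let each letter $\rho$ act on the states of $T_g$ as $f(\rho)$ does, with the same output. This gives an SFST for $h$ with empty final outputs. By Definition 5, both states are reachable, and they differ on a letter whose image begins with $\tau$. So this SFST is canonical, and OSTIA finds it in polynomial time and data.

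The output of $\rho$ from $q_{\rm def}$ has the same first symbol as $f(\rho)$, so the ignored letters are exactly the erased ones. A transition on any other letter $\rho$ enters $q_{\rm env}$ iff $f(\rho)$ ends in $e$. Its output ends in $\mathtt{last}(f(\rho))$ unless the rule rewrites that symbol. Definition 5 therefore gives the following.

| Case | $\mathtt{OS}(q_{\rm env})$ | $\mathtt{OS}(q_{\rm def})$ |
|---|---|---|
| $e=\lambda$ | $\{\lambda\}$ | contains $\Sigma\setminus\{\tau\}$ |
| $e\in\Sigma\setminus\{\tau\}$ | $\{e\}$ | contains $\{\lambda\}\cup(\Sigma\setminus\{e,\tau\})$ |
| $e=\tau$ | $\{e\}$ or $\{e,\mathtt{last}(w)\}$ | equals $\{\lambda\}\cup(\Sigma\setminus\{e\})$ |

As $|\Sigma|\geq3$, in each case the states are named correctly and $\mathtt{IS}(q_{\rm env})=\{e\}$. So the transitions of $T_g$ are correct.

For each $\sigma$, some letter has an output $\sigma s$ from $q_{\rm def}$. The output of any such letter from $q_{\rm env}$ is $ws$ if $\sigma=\tau$, and $\sigma s$ otherwise. So the outputs of $T_g$ are correct as well.

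If $e=\lambda$, the outputs from $q_{\rm def}$ are the strings $f(\rho)$. If $e\in\Sigma$, the set $X$ satisfies (1), and the proofs of Lemmas 8 and 10 apply to Step 4. ■

### A.2. The empty input

Hua and Jardine's convention that the default tail function maps each symbol to itself forces an empty final output at every state that a symbol leads to. This leaves one value unconstrained, namely $g(\lambda)$ when $e=\lambda$.

Theorem 11 still holds if this value may be nonempty. The learner recognizes the situation from $h(\lambda)\neq\lambda$ and records $h(\lambda)$ as the final output of the initial state. It then carries out the assignments of Step 2, taking for $y$ any letter with $f'(y)\neq\lambda$ and $f'(y)\neq h(y)$. The identity $h(\rho\rho)=h(\rho)f(\rho)$ remains true, so $f'=f$, and these letters $y$ are exactly those whose image begins with $\tau$. The learner thus recovers both $f$ and $g$.
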